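# How Much Multistep Inverse Do You Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with rich observations often controls only a small part of what it sees. The Ex-BMDP model describes this part as a finite deterministic system, observed together with temporally correlated noise. Levine et al. (2024) proved that their method ACDF, which pairs a $K$-step inverse loss with a latent forward loss, recovers the controllable part when $K\ge 2D^2+D$, where $D$ is the latent diameter. Their lower bound is smaller by a factor of eight. We close this gap: the worst-case horizon of ACDF is $D^2/4+O(D)$. Bounding the largest witness distance, as the original analysis does, cannot give a leading constant below $1/2$. We instead show that an error which survives a long horizon forces a symmetry of the dynamics, and we reduce the problem to a lattice covering inequality in the plane. We also give a different selection rule that recovers a correct minimal encoder from single transitions. This rule does not need to know $D$, allows the behavior policy to depend on the noise, and has a finite-sample guarantee for general observation spaces.

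## 1 Introduction

Planning from images is much easier when the agent can discard whatever its actions do not affect. In an Exogenous Block MDP, or Ex-BMDP (Efroni et al., 2022), an observation is generated from an *endogenous* state, which responds deterministically to actions, and an *exogenous* state, which ignores them. The task is to learn an encoder for the first without modeling the second.

Lamb et al. (2022) proposed AC-State, which trains the encoder to predict an action from the current encoding and an encoding up to $K$ steps later. Levine et al. (2024) found counterexamples to this method and repaired it by adding a latent forward loss. Their main theorem states that the resulting method, ACDF, is correct once $K$ is at least the largest finite *witness distance* between two latent states. They bound this distance by $2D^2+D$. They also show that ACDF can fail at $K=D^2/4-O(D)$, for infinitely many $D$.

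The horizon $K$ sets the length of the trajectory segments that must be collected, and the number of prediction problems that must be solved. We determine how large it has to be. In particular:

- **We find the worst-case horizon of ACDF up to a linear term.** For the same loss and under the same assumptions, $K\ge D^2/4+O(D)$ suffices. For every $D\ge2$, the horizon $\lfloor D/2\rfloor^2$ does not.
- **We show that a different selection rule needs only one step.** Among the strongly connected deterministic latent models that fit the observed transitions, the rule maximizes the number of states divided by the period. Its sample complexity does not depend on the size of the observation space or of the exogenous state space.

## 2 Background and Motivating Example

### 2.1 Ex-BMDP Model

An Ex-BMDP has observations $x\in\mathcal X$, a finite action set $\mathcal A$, and transitions that factor as

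$$
s_{t+1}=T(s_t,a_t),\qquad e_{t+1}\sim\mathcal T_e(\cdot\mid e_t),\qquad x_{t+1}\sim\mathcal Q(\cdot\mid s_{t+1},e_{t+1}). \tag{1}
$$

Both latent states are functions of the observation: $s_t=\phi^*(x_t)\in\mathcal S$ and $e_t=\phi_e^*(x_t)\in\mathcal E$. The set $\mathcal S$ is finite, and each of its states can reach every other within $D$ steps.

The factorization need not be unique. We call an encoder *correct* if it is the endogenous encoder of some factorization (1), and *minimal* if no correct encoder has fewer states. Appendix B lists the technical assumptions.

### 2.2 ACDF

The ACDF loss at horizon $K$ is

$$
\begin{aligned}
\mathcal L_K(\phi)={}&\min_f\ \mathbb E_{k\sim\{1,\dots,K\}}\,\mathbb E\big[-\log f_{a_t}(\phi(x_t),\phi(x_{t+k});k)\big]\\
&+\min_g\ \mathbb E\big[-\log g_{\phi(x_{t+1})}(\phi(x_t),a_t)\big].
\end{aligned}
$$

ACDF returns a minimizer with the fewest states.

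For distinct $u,v\in\mathcal S$, the *witness distance* $W(u,v)$ is the least $k$ such that some state can reach both $u$ and $v$ in exactly $k$ steps. The inverse loss separates $u$ from $v$ when $W(u,v)\le K$.

The following example adapts a construction of Levine et al. (2024, Proposition D.4) so that it works for every diameter. Let $q\ge2$, $\mathcal X=\mathcal S=\mathbb Z_{2q}$ and $\mathcal A=\{\mathrm L,\mathrm R\}$, with no noise, and set

$$
T(s,a)=\begin{cases}s+2&\text{if } a=\mathrm R\text{ and }s\in\{0,q\},\\ s+1&\text{otherwise.}\end{cases} \tag{2}
$$

This is a circular track with two shortcuts. The encoder $s\mapsto s\bmod q$ has deterministic dynamics, so the forward loss accepts it. It is nevertheless incorrect, because the agent can gain half a lap by taking $q$ shortcuts. Doing so takes about $q^2\approx D^2/4$ steps, and at shorter horizons the inverse loss does not detect the error.

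## 3 Guaranteed Learning with Shorter Horizons

### 3.1 The Horizon of ACDF is $D^2/4+O(D)$

Our main result, proved in Appendices C and D, says that example (2) is the worst case up to a linear term.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) Under Assumptions 1–4 of Appendix B, suppose that*

$$
K\ \ge\ \min\Big\{\frac{D^2}{4}+CD,\ \ \frac{(D+1)^2}{2}+D\Big\}.
$$

*Then $\phi^*$ minimizes $\mathcal L_K$, and every minimizer is correct. Hence ACDF returns a correct minimal encoder.*

*(b) For every $D\ge2$, there is an Ex-BMDP with two actions and diameter at most $D$, satisfying these assumptions under the uniform policy, on which ACDF returns an incorrect encoder for every $K\le\lfloor D/2\rfloor^2$.*

The second expression in the minimum is explicit and never exceeds $2D^2+D$.

### 3.2 Why the Forward Loss Halves the Horizon

Witness distances can be as large as $D^2/2-O(D)$ (Levine et al., 2024, proof of Proposition D.3). At the horizon of Theorem 3.1, some pairs of states may therefore have no witness. However, an encoder with deterministic latent dynamics that confuses two states must also confuse their successors under every action sequence. It is enough to find a short witness for one of these pairs.

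Suppose that none has a witness within $D^2/4$ steps. A Fourier argument then assigns each state a *phase* on a circle, like its position on the track in (2). The agent can change the rate at which the phase drifts by only $\kappa=\Theta(D^{-2})$ per step, and two states with phase gap $G$ have witness distance at most $G/\kappa+O(D)$.

The confused states form groups of a common size $m\ge2$, so some gap within a group is at most $1/m$. Rotating each group is a symmetry of the dynamics. This symmetry and the diameter bound force the lattice translates of a triangle to cover a grid of lines. A planar inequality then gives $1/(m\kappa)\le(D+1)^2/4$.

### 3.3 Learning from One-Step Transitions

In example (2), single transitions already show that the full $2q$-state model is deterministic. ACDF discards that model because it prefers fewer states. Preferring more states is also unsatisfactory, since it rewards an encoder for recording an exogenous clock. The following score removes that reward.

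Let $\Phi$ be a finite class of encoders into $\{1,\dots,N\}$ that contains $\phi^*$. A *model* consists of an encoder $\phi\in\Phi$, a set $\mathcal Z\subseteq\{1,\dots,N\}$ containing its range, and a transition function $g:\mathcal Z\times\mathcal A\to\mathcal Z$ whose graph is strongly connected. Its *width* is $|\mathcal Z|/\operatorname{period}(g)$.

**Maximum-width rule.** Keep the models with $\phi(x')=g(\phi(x),a)$ on every observed transition $(x,a,x')$. Return one of greatest width, breaking ties in favor of the smallest $|\mathcal Z|$.

**Theorem 3.2.** *Let $(\hat\phi,\hat{\mathcal Z},\hat g)$ be the output of this rule.*

*(a) Under Assumptions 1–3, if the data contain every possible transition, then $\hat\phi$ is correct and minimal.*

*(b) Under Assumption 5 alone, with coverage constant $\alpha$ and stationary exogenous law $\nu$, let $\varepsilon,\delta\in(0,1)$ and suppose that the number of transitions is at least*

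$$
\frac{3N^2}{\alpha\varepsilon}\Big(\log\frac{|\Phi|}{\delta}+N|\mathcal A|\log(N+1)\Big).
$$

*Then, with probability at least $1-\delta$:*

- *$|\hat{\mathcal Z}|\le|\mathcal S|$;*
- *the model errs on a fresh transition with probability at most $\alpha\varepsilon/(3N^2)$;*
- *there are injective maps $f_e:\mathcal S_e\to\hat{\mathcal Z}$ such that*

$$
\Pr_{e\sim\nu,\ x_s\sim\mathcal Q(\cdot\mid s,e)}\big[\hat\phi(x_s)=f_e(s)\text{ for all }s\in\mathcal S_e\big]\ge1-\varepsilon .
$$

Here $\mathcal S_e$ is the cyclic class of endogenous states that occur together with $e$ (Appendix B), and the $x_s$ are independent given $e$. The last two conclusions are approximate forms of the two conditions that imply correctness (Lemma D.2). The labeling $f_e$ can depend on $e$ even for an exactly correct minimal encoder (Levine et al., 2024, Appendix C). The proof is in Appendix E.

## 4 Related Works

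The closest work is Levine et al. (2024). We take from it the ACDF loss, the witness argument (which builds on Lamb et al., 2022), the augmented exogenous state, the criterion for correctness, and the idea behind example (2). The new part of Theorem 3.1 is the matching upper bound.

Finite-sample results for Ex-BMDPs are known under other forms of access. Efroni et al. (2022) use episodic interaction with resets. STEEL (Levine et al., 2025a) uses a single trajectory, but chooses its own actions and needs a bound on the exogenous mixing time. CRAFT (Levine et al., 2025b) uses episodic action-free data from two sufficiently different agents. Theorem 3.2 concerns independent offline transitions and is not directly comparable to these results. Its score counts the states reachable at a common time, and so is related to empowerment (Klyubin et al., 2005).

For an aperiodic graph, the largest witness distance is the *scrambling index* of the reversed graph. Akelbek and Kirkland (2009) bound it sharply by $\lceil((n-1)^2+1)/2\rceil$ in terms of the number of vertices $n$. In terms of the diameter, Shen (1996) and Neufeld (1996) bound the exponent of such a graph, and hence its witness distances, by $D^2+1$. This is the best earlier bound we know of that applies to ACDF. Coles and Pavlov (2026) prove a linear diameter bound for the *chainable index*, which only requires states to be linked by a chain of witnessed pairs.

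Our proof uses two classical tools. The Fourier step follows Bogolyubov's argument (see Tao and Vu, 2006). The lattice inequality uses the L-shaped distance diagrams and the area estimate of Wong and Coppersmith (1974). We prove the versions that we need.

## 5 Limitations and Future Work

We have not computed the constant $C$, and our proof would give a large value. For small diameters, the explicit bound in Theorem 3.1 is the useful one. The exact linear term remains open.

The maximum-width rule is a discrete search, and we give neither an efficient implementation nor experiments. Its finite-sample guarantee assumes independent transitions, and we do not claim that the dependence on $N$ is optimal. Both theorems require deterministic endogenous dynamics.

## A Terminology

We write $sa=T(s,a)$ and regard each pair $(s,a)$ as an edge from $s$ to $sa$. A walk $P$ has length $|P|$. A function on edges is extended to walks by summation. The integer $D\ge1$ is any upper bound on the diameter, so every state lies on a closed walk of length between $1$ and $D+1$.

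The period $p$ is the greatest common divisor of the lengths of closed walks. The states split into cyclic classes $\mathcal S_0,\dots,\mathcal S_{p-1}$, and every edge leads from one class to the next. The symbols $O$, $\Omega$ and $\Theta$ hide positive absolute constants.

## B Technical Assumptions

Theorem 3.1 uses the assumptions of Levine et al. (2024):

1. $\mathcal X$ is finite, and each $x$ lies in the support of $\mathcal Q(\cdot\mid\phi^*(x),\phi_e^*(x))$. Not every pair of latent states has to occur.
2. $\phi^*$ is a minimal correct encoder whose dynamics have diameter at most $D$.
3. The corresponding exogenous chain has no transient states.
4. The behavior policy depends only on $\phi^*(x)$ and gives every action positive probability. For $k\le K$, every possible triple $(x_t,a_t,x_{t+k})$ has positive probability.

As in that paper, we **augment the exogenous state** with the index of the cyclic class of $s$. This index advances deterministically, so (1) still holds. From now on, $e$ denotes the augmented state, $\mathcal E$ the set of its values that occur, and $\mathcal S_e$ the cyclic class that it records. Assumption 3 is preserved: every exogenous transition lies on a closed path, and traversing that path $p$ times restores the index.

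Theorem 3.2(b) replaces Assumptions 1–4 by the following.

5. $\mathcal X$ and $\mathcal E$ are standard Borel spaces, all maps are measurable, $T$ is strongly connected, and the exogenous chain has a stationary law $\nu$. The transitions $(x,a,x')$ are i.i.d., with $x'$ drawn according to (1). For some $\alpha>0$, the law $\mu$ of $(x,a)$ satisfies

$$
\mu(dx,a)\ \ge\ \alpha\int\nu(de)\sum_{s\in\mathcal S_e}\mathcal Q(dx\mid s,e)\qquad\text{for every }a. \tag{3}
$$

For example, let $p=1$, and let $x\sim\mathcal Q(\cdot\mid s,e)$ with $(s,a)$ independent of $e\sim\nu$. Then $\alpha$ can be taken to be the smallest probability of a pair $(s,a)$. In general, (3) allows the action to depend on the whole observation.

## C Bounds on Witness Distances

This appendix concerns only the graph of $T$. Its main result is Theorem C.4.

### C.1 Elementary Bounds

**Lemma C.1.** *Fix a state $c$ and a function $\xi$ from edges to an abelian group. Let $H$ be the subgroup generated by its values on closed walks at $c$. Let $R_v(L)$ be the set of its values on walks from $c$ to $v$ of length at most $L$. Then $R_v(L)$ lies in one coset of $H$, and for $j\ge0$,*

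$$
|R_v(j(D+1)+D)|\ge\min\{j+1,|H|\}.
$$

*Proof.* Appending a fixed walk from $v$ to $c$ proves the coset claim. Put $M(L)=\max_v|R_v(L)|$, so that $M(0)=1$. Appending shortest paths gives $|R_v(L+D)|\ge M(L)$ for every $v$.

Suppose that $M(L+D+1)=M(L)$. Then $R_v(L+D)=R_v(L+D+1)$ for every $v$. The sets at one length determine those at the next by a fixed recursion, so they never change again. Thus $R_c(L+D)$ is the set of all values of closed walks at $c$. It is finite and closed under addition, so it equals $H$, and $M(L)=|H|$.

It follows that $M(j(D+1))\ge\min\{j+1,|H|\}$, which gives the claim. ∎

**Lemma C.2.**

*(a) Distinct states $u,v$ in one cyclic class satisfy $W(u,v)\le(D+1)^2/(2p)+D$.*

*(b) For $k\ge(D+1)^2$, the states reachable from a given state in exactly $k$ steps form a whole cyclic class.*

*(c) If $u\ne v$ and $ua=va$, then $W(u,v)\le2D+1$.*

*Proof.* Fix $c$ and a closed walk at $c$ of length $1\le\ell\le D+1$. Apply Lemma C.1 to length modulo $\ell$, for which $|H|=\ell/p$.

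For (a), take $j=\lfloor\ell/(2p)\rfloor$. The sets for $u$ and $v$ each fill more than half of the same coset, so they meet. This gives walks to $u$ and $v$ with congruent lengths, both at most $j(D+1)+D$. Prefix copies of the closed walk to the shorter one.

For (b), take $j=\ell/p-1$. Every admissible residue is attained by a walk of length less than $(D+1)^2$, which can be padded in the same way.

For (c), let $P_u,P_v$ be shortest paths from $ua$ to $u$ and to $v$. The walks $P_v\,a\,P_u$ and $P_u\,a\,P_v$ have the same start and the same length, which is at most $2D+1$. ∎

### C.2 A Lattice Covering Inequality

Let $\Delta_R=\{(x,y):x,y\ge0,\ x+y\le R\}$. For a planar lattice $\Lambda$, write $\det\Lambda$ for the area of a fundamental domain.

**Lemma C.3.** *Let $\Lambda\subset\Lambda'$ be planar lattices of index $m\ge2$, where $\Lambda$ has a nonzero point on each coordinate axis. Suppose that $\Delta_R+\Lambda$ contains all horizontal and vertical lines through points of $\Lambda'$. Then $R^2\ge4\det\Lambda'$.*

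*Proof.* Since $\Lambda'$ meets both axes, its coordinate projections are discrete, say $a\mathbb Z$ and $b\mathbb Z$ with $a,b>0$. By symmetry and scaling, assume $ab=1$ and $a\le1\le b$. Let $n$ be the index of $\Lambda$ in the grid $a\mathbb Z\times b\mathbb Z$. Then $m$ divides $n$, and we must show $R^2\ge4n/m$.

Order the grid by coordinate sum, breaking ties by the first coordinate. This order is translation invariant. Let $M$ consist of the least nonnegative representative of each of the $n$ cosets. The set $M$ is closed downward in the nonnegative grid: if $0\le v\le u$ and $v$ has an earlier representative $v'$, then $u$ has the earlier representative $u-v+v'$.

*Every $u=(ia,jb)\in M$ satisfies*

$$
ia+(j+1)b\le R. \tag{4}
$$

Indeed, for $0\le b'<b$, the point $u+(0,b')$ is on a covered vertical line. It is therefore congruent modulo $\Lambda$ to a point $v+(0,b')\in\Delta_R$, where $v$ is a nonnegative grid point congruent to $u$. The coordinate sum of $u$ is at most that of $v$. Letting $b'\to b$ proves (4).

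*The set $M$ has at most two maximal points.* Consider a coordinatewise minimal nonnegative grid point $u\notin M$ with both coordinates positive, and let $v\in M$ represent it. If $v$ had a positive coordinate, subtracting that grid step from both would give a point of $M$ with an earlier representative. So $v=0$ and $u\in\Lambda$. Two different such points $u,u'$ would give two congruent points $u-(a,0)$ and $u'-(a,0)$ of $M$. Hence the staircase $M$ has at most one inner corner, and at most two maximal points.

The cells $u+[0,a]\times[0,b]$, for $u\in M$, form a staircase of area $n$. By (4), it lies in $\Delta_{R+1}$. Let $x_1\le x_2$ be the first coordinates of its outer corners, and put $(t_1,t_2,t_3)=(x_1,\ x_2-x_1,\ R+1-x_2)$. Then

$$
n\le t_1t_2+t_1t_3+t_2t_3\le(R+1)^2/3,\qquad\text{so}\qquad R\ge\sqrt{3n}-1 .
$$

If $m\ge3$, then $n\ge3$ and $R\ge\frac23\sqrt{3n}$, so $R^2\ge4n/3\ge4n/m$. If $m=2$ and $n\ge10$, then $n>(\sqrt3+\sqrt2)^2$, so $R\ge\sqrt{2n}$.

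It remains to treat $m=2$ and $n\in\{2,4,6,8\}$. By (4), a point $(ia,jb)\in M$ forces $R^2\ge4i(j+1)$. If $i\le j+1$, it also forces $R\ge i+j+1$, because $a+b\ge2$ and $b\ge1$. These bounds give:

| Condition | Possible indices $(i,j)$ | Consequence |
|---|---|---|
| $R^2<4$ | $(0,0)$ | $n\le1$ |
| $R^2<8$ | $i+j\le1$ | $n\le3$ |
| $R^2<12$ | $i+j\le2$ | $n\le5$ |
| $R^2<16$ | $i+j\le2$, or $(3,0)$ | $n\le7$ |

In the third row, $M$ cannot contain all six points, since it would then have three maximal points. Thus $R^2\ge2n$ in each remaining case. ∎

### C.3 Pairs That Stay Confused

**Theorem C.4.** *Let $r$ be a positive multiple of $p$. For each $t\in\mathbb Z_r$, let $\sim_t$ be an equivalence relation on $\mathcal S_{t\bmod p}$, such that*

$$
u\sim_t v\ \Longrightarrow\ ua\sim_{t+1}va\qquad\text{for all }a\in\mathcal A .
$$

*Call distinct states $u,v$ related if $u\sim_tv$ for some $t$. If a related pair exists, then some related pair has $W(u,v)\le D^2/4+CD$, where $C$ is an absolute constant.*

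*Proof.* Lemma C.2(a) settles the case $p\ge2$. By enlarging $C$, it also settles all $D$ below any fixed constant. So assume that $p=1$, that $D$ is large, and that

$$
W(u,v)>D^2/4\quad\text{for every related pair.} \tag{5}
$$

Fix a state $c$ and a closed walk at $c$ of length $1\le\ell\le D+1$. Let $d_v$ be the distance from $c$ to $v$. Call a closed walk at $c$ *short* if its length is at most $3D$.

For any edge function, the value of any closed walk is an integer combination of values of short walks. To see this, fix shortest paths to and from $c$. Each edge $u\to v$ gives two short walks, $c\rightsquigarrow u\to v\rightsquigarrow c$ and $c\rightsquigarrow v\rightsquigarrow c$. Summing the differences of their values along a closed walk cancels the shortest paths.

**Step 1: The lengths of short walks have an approximate common period.**

Let $B\subseteq\mathbb Z_\ell$ be the set of residues of the lengths of short walks. It contains $0$ and, since $p=1$, generates $\mathbb Z_\ell$. Write $iB$ for its $i$-fold sumset, and put $J=\lfloor D/13\rfloor$.

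For a related pair $u,v$, the residue $d_u-d_v$ is not in $JB-JB$. Otherwise there would be walks from $c$ to $u$ and to $v$ with congruent lengths at most $3DJ+D\le D^2/4$, and padding would contradict (5).

In particular, $JB\ne\mathbb Z_\ell$. The sets $iB$ increase strictly until they fill the group, so $|iB|\ge i+1$ for $i\le J$. Their total growth is at most $D+1$. Hence some $i\in[J/4,J/2]$ has $|(i+1)B|-|iB|=O(1)$. For $F=iB$, we get

$$
|F|=\Omega(D),\qquad |F\,\triangle\,(F+b)|=O(1)\quad\text{for all }b\in B .
$$

For a character $\chi$ of $\mathbb Z_\ell$, put $\hat F(\chi)=\sum_{f\in F}\chi(f)$. The set $F+F-F-F$ misses some residue $x$, so $\sum_\chi|\hat F(\chi)|^4\,\overline{\chi(x)}=0$. Parseval's identity gives

$$
|F|^4\le\sum_{\chi\ne1}|\hat F(\chi)|^4\le\ell\,|F|\max_{\chi\ne1}|\hat F(\chi)|^2 .
$$

So some $\chi\ne1$ has $|\hat F(\chi)|=\Omega(D)$. Also, $|\chi(b)-1|\,|\hat F(\chi)|\le|F\triangle(F+b)|$. Write $\chi(k)=\exp(2\pi\mathrm i\gamma k)$, with $\gamma\in\ell^{-1}\mathbb Z\setminus\mathbb Z$. We conclude that

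$$
\operatorname{dist}(\gamma|P|,\mathbb Z)=O(1/D)\quad\text{for every short walk }P. \tag{6}
$$

**Step 2: Each state has a phase.**

For an edge $u\to v$, let $\xi_0$ be $\gamma(d_u+1-d_v)$ minus the nearest integer. A walk $P$ from $u$ to $v$ then has $\xi_0(P)\equiv\gamma(d_u+|P|-d_v)\pmod1$.

If $|P|\le D$, then $d_u+|P|-d_v$ is a difference of the lengths of two short walks. By (6), $\xi_0(P)$ is within $O(1/D)$ of an integer. The same holds for each prefix of $P$, and successive prefixes differ by $O(1/D)$. The integer is therefore always zero, and

$$
\xi_0(P)=O(1/D)\quad\text{whenever }|P|\le D. \tag{7}
$$

Let $\Lambda_0\subseteq\mathbb Z\times\ell^{-1}\mathbb Z$ be generated by the vectors $(|P|,\xi_0(P))$ of closed walks. Every $(k,y)\in\Lambda_0$ has $y\equiv\gamma k\pmod1$. By (7), the closed walk of length $\ell$ has vector $(\ell,0)$. Since $p=1$ and $\gamma\notin\mathbb Z$, some closed walk has $\xi_0\ne0$. So $\Lambda_0$ has rank two.

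The lattice $\Lambda_0$ projects onto $\mathbb Z$ in the first coordinate. It meets the second axis in $\{0\}\times n_0\mathbb Z$ for a positive integer $n_0$, so $\det\Lambda_0=n_0$. It is generated by the vectors of short walks, which have size $(O(D),O(1/D))$. Hence $n_0=O(1)$.

Put $\xi=\xi_0/n_0$, which also satisfies (7). For some real $\rho$, the vectors $(|P|,\xi(P))$ of closed walks generate

$$
\Lambda_1=\{(k,y):k\in\mathbb Z,\ y\equiv\rho k\ (\mathrm{mod}\ 1)\},\qquad\det\Lambda_1=1 .
$$

Define the *phase* $\theta(v)=\xi(P)-\rho|P|\in\mathbb R/\mathbb Z$, where $P$ is a walk from $c$ to $v$. This does not depend on $P$, and

$$
\theta(va)=\theta(v)+\xi(v,a)-\rho. \tag{8}
$$

Let $\beta_-\le0\le\beta_+$ be the least and greatest values of $\xi(P)/|P|$ over nonempty closed walks. Both are attained on simple cycles. Put $\kappa=\beta_+-\beta_-$. Repeating a cycle and applying (7) gives $\beta_\pm=O(D^{-2})$.

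For a lower bound on $\kappa$, let $L=j(D+1)+D$. By Lemma C.1, $\xi$ takes at least $j+1$ values on closed walks at $c$ of length at most $L$. These values are multiples of $1/(n_0\ell)$ in $[\beta_-L,\beta_+L]$. Letting $j\to\infty$ gives $\kappa\ge1/(n_0\ell(D+1))$. Thus

$$
\kappa=\Theta(D^{-2}). \tag{9}
$$

**Step 3: Phase gaps bound witness distances.**

We claim that if $u\ne v$ and $G\in[0,1)$ represents $\theta(v)-\theta(u)$, then

$$
W(u,v)\le G/\kappa+O(D). \tag{10}
$$

First, every vector of $\Lambda_1$ of size $(O(D),O(1/D))$ is a signed sum of $O(1)$ vectors of short walks. To prove this, rescale by $(k,y)\mapsto(k/D,Dy)$. The lattice still has determinant one, and both its generators and the target vector have norm $O(1)$. Two independent generators span a sublattice of index $O(1)$. Subtracting $O(1)$ generators moves the target into this sublattice, where its two coefficients are $O(1)$ by Cramer's rule.

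Now let $k=\lfloor G/\kappa\rfloor$. Averaging over starting points on a cycle of mean $\beta_+$ gives a walk of length $k$ with $\xi\ge\beta_+k$. Closing this walk by a shortest path shows that its value is also at most $\beta_+k+O(1/D)$. Similarly, some walk of length $k$ has $\xi=\beta_-k+O(1/D)$.

Attach shortest paths at both ends of these two walks. We obtain walks $P$ from $c$ to $v$ and $P'$ from $c$ to $u$, with lengths in $[k,k+2D]$ and $\xi(P)-\xi(P')=G+O(1/D)$. By the definition of $\theta$, the vector

$$
\big(|P|-|P'|,\ \ \xi(P)-\xi(P')-G\big)
$$

belongs to $\Lambda_1$, and it has size $(O(D),O(1/D))$. Hence $|P|-|P'|=|Q'|-|Q|$ for closed walks $Q,Q'$ at $c$ of length $O(D)$. The walks $QP$ and $Q'P'$ have the same length $k+O(D)$, which proves (10).

**Step 4: The relations come from a symmetry.**

Let $Y=\mathcal S\times\mathbb Z_r$, with transitions $(v,t)a=(va,t+1)$. By Lemma C.2(b), $Y$ is strongly connected. The relations $\sim_t$ partition $Y$ into classes. We extend $\theta$ and $\xi$ to $Y$ by ignoring $t$.

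By (5) and Lemma C.2(c), each action maps each class injectively into a class. Class sizes therefore never decrease along an edge. So all classes have the same size $m\ge2$, and actions map classes bijectively.

By (5), (9) and (10), the phases in a class are separated by $\Omega(1)$ on the circle. Let $\sigma y$ be the member of the class of $y$ whose phase comes next in the positive direction. Let $G(y)\in(0,1)$ be the gap from $\theta(y)$ to $\theta(\sigma y)$. The classes are the orbits of $\sigma$, and the gaps in each class sum to one.

By (7) and (8), an action rotates all phases by $-\rho$, up to errors $O(1/D)$. It therefore preserves the cyclic order in a class, and

$$
\sigma(ya)=(\sigma y)a,\qquad G(ya)-G(y)=\xi(\sigma y,a)-\xi(y,a). \tag{11}
$$

Some gap is at most $1/m$. By (10), some related pair has

$$
W(u,v)\le\frac1{m\kappa}+O(D). \tag{12}
$$

**Step 5: The edges have symmetric nonnegative displacements.**

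Consider the linear map $(k,y)\mapsto(y-\beta_-k,\ \beta_+k-y)/\kappa$. Let $\Lambda$ be the image of $\Lambda_1$, let $z(v,a)$ be the image of $(1,\xi(v,a))$, and let $\omega=(1,-1)/\kappa$ be the image of $(0,1)$. Then:

- $\det\Lambda=1/\kappa$, and $\Lambda\cap\mathbb R\omega=\mathbb Z\omega$;
- the coordinates of $z(P)$ sum to $|P|$;
- closed walks have $z(P)\in\Lambda$ and $z(P)\ge0$ coordinatewise;
- cycles of mean $\beta_+$ and $\beta_-$ give nonzero points of $\Lambda$ on the two axes.

Call two edge functions on $Y$ *equivalent* if their difference is $\psi(y)-\psi(ya)$ for some $\psi:Y\to\mathbb R^2$. No closed walk has a negative coordinate under $z$. So $z$ is equivalent to a nonnegative function: in each coordinate, take $\psi$ to be the least weight of a walk from a fixed vertex.

Let $\tau(v,t)=(v,t+1)$. The permutations $\sigma$ and $\tau$ commute with all actions and generate a finite group. Both preserve the equivalence class of $z$: this is immediate for $\tau$, and follows from (11) for $\sigma$. Averaging the nonnegative function over the group gives

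$$
\bar z(y,a)=z(y,a)+\psi(y)-\psi(ya)\ \ge0,
$$

which is invariant under both $\sigma$ and $\tau$.

Since $z$ and $\bar z$ are $\tau$-invariant, $\psi(\tau y)-\psi(y)$ does not change along edges and is thus constant. It sums to zero over a $\tau$-orbit, so it vanishes. Hence $\psi$ and $\bar z$ are defined on $\mathcal S$ itself.

In the same way, (11) and $\sigma$-invariance show that $G(y)\omega+\psi(y)-\psi(\sigma y)$ is constant. Its sum over a class is $\omega$, so

$$
G(y)\omega+\psi(y)-\psi(\sigma y)=\omega/m. \tag{13}
$$

Let $h$ be the sum of the two coordinates of $\psi$. For a walk $P$ from $u$ to $v$, the coordinates of $\bar z(P)$ sum to $|P|+h(u)-h(v)$.

Define the *position* $\pi(v)=\bar z(P)\in\mathbb R^2/\Lambda$, where $P$ is any walk from $c$ to $v$. A walk in $\mathcal S$ from the state of $y$ to the state of $\sigma y$ has $(|P|,\xi(P))\equiv(0,G(y))$ modulo $\Lambda_1$, and so $z(P)\equiv G(y)\omega$ modulo $\Lambda$. Therefore (13) gives

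$$
h(\sigma y)=h(y),\qquad\pi(\sigma y)=\pi(y)+\omega/m. \tag{14}
$$

**Step 6: The diameter bound gives a covering.**

Let $\Lambda'=\Lambda+\mathbb Z\,\omega/m$. It contains $\Lambda$ with index $m$, and $\det\Lambda'=1/(m\kappa)$.

Let $(u_j)_{j\in\mathbb Z}$ run periodically around a cycle of mean $\beta_+$, indexed so that $u_0$ minimizes $h$ on the cycle. The second coordinate of $\bar z$ is nonnegative and sums to zero around the cycle, so it vanishes on each of its edges. Hence

$$
\pi(u_j)-\pi(u_0)=\big(j+h(u_0)-h(u_j),\,0\big).
$$

For integers $i$ and $j$, let $P$ be a shortest path in $\mathcal S$ from $u_0$ to the state of $\sigma^i(u_j,0)$. The point

$$
\bar z(P)+\big(h(u_j)-h(u_0),\,0\big)
$$

is nonnegative. By (14), its coordinates sum to $|P|\le D$, and it is congruent to $(j,0)+i\omega/m$ modulo $\Lambda$. So $\Delta_D+\Lambda$ contains all the points $(j,0)+i\omega/m$. It follows that $\Delta_{D+1}+\Lambda$ contains every horizontal line through a point of $\Lambda'$. A cycle of mean $\beta_-$ gives the vertical lines in the same way.

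Lemma C.3 now yields $1/(m\kappa)\le(D+1)^2/4$. Substituting this into (12) completes the proof. ∎

## D The Worst-Case Horizon of ACDF

We now apply Theorem C.4 to encoders. The three lemmas below adapt arguments from Levine et al. (2024, Appendices B and E), and are included for completeness. The first two use only Assumptions 1–3.

**Lemma D.1.** *Every pair $(s,e)$ with $e\in\mathcal E$ and $s\in\mathcal S_e$ is the latent pair of some observation.*

*Proof.* Some pair $(s_0,e)$ occurs, and $e$ lies on a closed exogenous path, whose length is a multiple of $p$. Repeat that path for at least $(D+1)^2$ steps. By Lemma C.2(b), the agent can move from $s_0$ to $s$ in exactly this time. ∎

**Lemma D.2.** *Suppose that $\phi(x')=g(\phi(x),a)$ on every possible transition. Then there are maps $f_e$ on $\mathcal S_e$ such that $\phi(x)=f_e(s)$ whenever $x$ has latent pair $(s,e)$. They satisfy*

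$$
f_{e'}(sa)=g(f_e(s),a)\quad\text{whenever }\mathcal T_e(e'\mid e)>0. \tag{15}
$$

*If every $f_e$ is injective, then $\phi$ is correct.*

*Proof.* Both $s$ and $e$ have predecessors, and these occur together by Lemma D.1. So all observations with latent pair $(s,e)$ can follow one common observation and action, and they receive the same code. This defines $f_e$, and (15) follows.

If the $f_e$ are injective, set $\mathcal Q'(\cdot\mid f_e(s),e)=\mathcal Q(\cdot\mid s,e)$. By (15), the triple $(g,\mathcal T_e,\mathcal Q')$ gives the original transition law on $\mathcal X$. It is a factorization (1) with endogenous encoder $\phi$. ∎

**Lemma D.3.** *The encoder $\phi^*$ minimizes $\mathcal L_K$. Every minimizer satisfies the hypothesis of Lemma D.2, and has $W(u,v)>K$ whenever $u\ne v$ and $f_e(u)=f_e(v)$.*

*Proof.* The forward loss of $\phi^*$ is zero. By Assumption 4, the exogenous and emission factors cancel in Bayes' rule for $\Pr(a_t\mid x_t,x_{t+k})$. This posterior therefore depends only on $(s_t,s_{t+k},k)$, and $\phi^*$ also minimizes the inverse loss. Every minimizer of the sum must then have zero forward loss and reproduce this posterior exactly.

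Suppose that $f_e(u)=f_e(v)$ and $k=W(u,v)\le K$, with witness state $c$. Choose $e^-$ that can reach $e$ in exactly $k$ steps. Then $c\in\mathcal S_{e^-}$, so some observation $x_c$ has latent pair $(c,e^-)$. Observations $x_u$ of $(u,e)$ and $x_v$ of $(v,e)$ can both occur $k$ steps after $x_c$. They have the same code, so the two posteriors on the first action are equal.

Some action $a$ therefore begins a $k$-step walk from $c$ to each of $u$ and $v$. If $k=1$, this gives $u=v$. If $k>1$, it makes $ca$ a witness at distance $k-1$. Both are contradictions. ∎

**Proof of Theorem 3.1(a).** Let $\phi$ be a minimizer, and suppose that some $f_e$ is not injective. Choose a closed exogenous path $e=e_0,e_1,\dots,e_r=e$. Then $p$ divides $r$. Define $u\sim_tv$ to mean $f_{e_t}(u)=f_{e_t}(v)$.

By (15), these relations satisfy the hypothesis of Theorem C.4. That theorem and Lemma C.2(a) give a related pair with $W(u,v)\le K$, contradicting Lemma D.3.

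So every $f_e$ is injective, and $\phi$ is correct by Lemma D.2. Since the minimal encoder $\phi^*$ is a minimizer, ACDF returns a minimal one. ∎

**Proof of Theorem 3.1(b).** Use example (2) with $q=\lfloor D/2\rfloor+1$. It has closed walks of lengths $2q$ and $2q-1$, so it is aperiodic. Its diameter is at most $2q-2\le D$. Indeed, only the trip from $s$ to $s-1$ needs a shortcut to meet this bound, and one of $0,q$ lies among $s,\dots,s+2q-3$.

*Every correct encoder is injective.* In any factorization, the law of the exogenous state after $k$ steps does not depend on the action sequence. For large $k$, the agent can reach any chosen observation in exactly $k$ steps with certainty. So the exogenous state is constant. Transitions are deterministic, so each emission law is a point mass, and the endogenous state determines the observation. In particular, the identity encoder is minimal and the assumptions hold.

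*The encoder $\phi(s)=s\bmod q$ minimizes $\mathcal L_K$ for $K\le(q-1)^2$.* Translation by $q$ commutes with both actions, so the forward loss is zero.

A walk from $s$ of length $k$ with $j$ shortcuts ends at $s+k+j$. If two such walks end $q$ apart, then one of them uses at least $q$ shortcuts. Successive shortcuts begin at least $q-1$ steps apart, so $k\ge(q-1)^2+1$.

For $k\le(q-1)^2$, the codes $\phi(s_t)$ and $\phi(s_{t+k})$ therefore determine $(s_t,s_{t+k})$ up to translating both by $q$. Under the uniform policy, this translation does not change the action posterior. So $\phi$ also minimizes the inverse loss.

ACDF thus returns an encoder with at most $q$ states, whereas a correct one needs $2q$. ∎

## E The Maximum-Width Rule Returns a Correct, Minimal Encoder

Fix a model $(\phi,\mathcal Z,g)$, and let $p'$ be the period of $g$. We analyze it by encoding all endogenous states along a single exogenous trajectory. This construction is used only in the proof.

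Let $(e_t)_{t\ge0}$ be the exogenous chain with $e_0\sim\nu$. Given this chain, draw $x_{t,s}\sim\mathcal Q(\cdot\mid s,e_t)$ independently for all $t$ and all $s\in\mathcal S_{e_t}$. Put $F_t(s)=\phi(x_{t,s})$. Call step $t$ *good* if

$$
F_{t+1}(sa)=g(F_t(s),a)\quad\text{for all }s\in\mathcal S_{e_t},\ a\in\mathcal A .
$$

**Lemma E.1.** *Suppose that $|\mathcal Z|/p'\ge|\mathcal S|/p$ and that steps $0,\dots,2N^2-1$ are good. Then the two widths are equal, and $F_t$ is injective for $N^2\le t<N^2+pp'$.*

*Proof.* Fix $s\in\mathcal S_{e_0}$. For $t\le2N^2$, the map $F_t$ sends the set reachable from $s$ in exactly $t$ steps of $T$ onto the set reachable from $F_0(s)$ in exactly $t$ steps of $g$.

Both graphs have at most $N$ states. For $t\ge N^2$, Lemma C.2(b) shows that both sets are whole cyclic classes; for a graph with one state this is immediate. Sum $|F_t(\mathcal S_{e_t})|\le|\mathcal S_{e_t}|$ over the $pp'\le N^2$ times in the statement. This gives $p|\mathcal Z|\le p'|\mathcal S|$. The hypothesis forces equality in the sum, and hence in every term. ∎

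**Proof of Theorem 3.2(a).** The true model $(\phi^*,\mathcal S,T)$ fits the data, so the output has width at least $|\mathcal S|/p$. By Assumption 3, we can choose $\nu$ with full support.

The output fits every possible transition, so every step is good. By Lemma E.1, the widths are equal and every map $f_e$ of Lemma D.2 is injective. The output is therefore correct. The tie-breaking rule gives $|\hat{\mathcal Z}|\le|\mathcal S|$, so it is minimal. ∎

**Proof of Theorem 3.2(b).** Put $\eta=\varepsilon/(3N^2)$. There are at most $|\Phi|(N+1)^{N|\mathcal A|}$ models. A model with error probability above $\alpha\eta$ fits $n$ transitions with probability at most $\exp(-n\alpha\eta)$. By a union bound, with probability at least $1-\delta$ the output has error probability at most $\alpha\eta$. Fix such an output. As in part (a), its width is at least $|\mathcal S|/p$.

Given $e_t$ and $x_{t,s}$, the observation $x_{t+1,sa}$ has the true transition law under action $a$. A union bound over $(s,a)$, followed by (3), shows that each step fails to be good with probability at most $\eta$.

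The first $2N^2$ steps are therefore all good with positive probability. By Lemma E.1, the widths are equal, and so $|\hat{\mathcal Z}|\le|\mathcal S|$. The lemma also shows that every cyclic class of $\mathcal S$ admits an injection into $\hat{\mathcal Z}$.

Let $t=N^2$. Form a second map $F'$ by redrawing the observations at time $t$, keeping the exogenous trajectory fixed. The step from $F_{t-1}$ to $F'$ also fails with probability at most $\eta$. Every state of $\mathcal S_{e_t}$ has a predecessor in $\mathcal S_{e_{t-1}}$, so a good step determines the next map completely. Hence

$$
\Pr\big[F_t=F'\text{ and }F_t\text{ is injective}\big]\ \ge\ 1-(2N^2+1)\eta\ \ge\ 1-\varepsilon .
$$

Given $e_t=e$, the maps $F_t$ and $F'$ are independent with a common law $\lambda_e$. Let $f_e$ be an injective map of greatest probability under $\lambda_e$, with ties broken in a fixed order. Then

$$
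\lambda_e(f_e)\ \ge\sum_{f\text{ injective}}\lambda_e(f)^2 .
$$

Integrating over $e\sim\nu$ gives $\Pr[F_t=f_{e_t}]\ge1-\varepsilon$, as claimed. ∎
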